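# Cycling and linear time anti-cycling in the double pivot simplex method

Claude

*Autonomous unpublished manuscript*

**Abstract** The double pivot simplex method of Vitor and Easton selects two entering variables and moves to an optimal basis of the resulting subproblem. For a linear program with $r$ constraints, their slope algorithm finds this basis in $O(r\log r)$ time, and the method is known to terminate on nondegenerate problems. This paper presents the level algorithm, which finds an optimal basis with $O(r)$ arithmetic operations and guarantees termination on every linear program under every entering rule. The same holds for any fixed number of entering variables, with amortized $O(r)$ operations. The slope algorithm has no such guarantee: it cycles on an instance with five variables and four constraints, which answers a question of Vitor and Easton. More generally, consider a deterministic leaving rule that reads only the current subproblem and the indices of its variables. If $k\ge2$ improving variables are selected whenever $k$ are available, then the rule cycles on some instance unless it remembers $\Omega(\log r)$ bits between iterations. In this sense, Bland's rule has no analogue for multiple pivots.

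**Keywords** Linear programming · Simplex method · Double pivots · Multiple pivots · Degeneracy · Cycling

**Mathematics Subject Classification** 90C05 · 90C49

## 1 Introduction

A few years after Dantzig introduced the simplex method, Hoffman (1953) and Beale (1955) showed that it can repeat a sequence of degenerate bases forever. Several remedies are now standard. Perturbation and lexicographic methods break ties in the ratio test (Charnes 1952; Dantzig et al. 1955). Wolfe (1963) perturbs the degenerate rows recursively, a technique studied further by Ryan and Osborne (1988). Bland (1977) showed that no record of the past is needed, because choosing the entering and leaving variables by least index prevents cycling.

Vitor and Easton (2018) introduced the double pivot simplex method (DPSM), which replaces the ratio test by a linear program in two entering variables. Their main theorem states that the slope algorithm (SA) finds an optimal basis of this subproblem. SA takes $O(r\log r)$ time on $r$ constraints, and the theorem implies that DPSM solves every nondegenerate linear program. They ask whether DPSM can cycle and which rules would prevent it.

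Later evidence on this question has been experimental. Yang (2020) proposed another choice of the two entering variables and bounded the number of iterations on nondegenerate problems. Yang (2021) reported that this method solves 30 instances on which classic pivots cycle. Yang and Vitor (2021) combined Yang's entering rule with SA. They observed long degenerate runs and added safeguards based on Bland's rule and Wolfe's perturbation to their implementation.

This paper strengthens the theorem of Vitor and Easton and answers both of their questions.

1. The level algorithm (LA) returns an optimal basis of the subproblem and never repeats a basis, whatever the entering rule and the degeneracy. It takes $O(r)$ operations for two entering variables and amortized $O(r)$ operations for any fixed number of them (Theorem 1).
2. DPSM cycles at a nonoptimal vertex of a small instance. Every basis in the cycle has exactly two improving variables, so no other choice of an improving pair can help (Theorem 2).
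3. Replacing SA by another solver does not help unless the solver has memory, more information, or randomness. For every $k\ge 2$, a deterministic rule that reads only the indexed subproblem and has at most $(r/C)^{1/15}$ states cycles on some instance with $r$ constraints. Here $C$ is an absolute constant, and $k$ improving variables must be selected whenever $k$ are available (Theorem 3).

The first result builds on known techniques. Linear programs with a fixed number of variables can be solved in linear time (Megiddo 1984). Lexicographic perturbation makes multiple pivots finite, although its direct implementation brings an $r\times r$ matrix into the subproblem. LA instead extends Wolfe's recursive perturbation to multiple pivots and keeps two numbers for each row.

To the author's knowledge, the second and third results have no precedent for multiple pivots. The third fails for $k=1$ because of Bland's rule. Disser et al. (2025) also study rules with restricted information and memory, but they bound the number of classic pivots made by entering rules.

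Section 2 fixes the notation, and Sect. 3 develops LA. Section 4 contains the cycling instance and the lower bound on memory. Section 5 lists open problems.

## 2 Notation and background information

A standard linear program (SLP) has the form maximize $c^Tx$ subject to $Ax=b$ and $x\ge0$, where $A\in\mathbb R^{r\times n}$ has rank $r$. Variables are identified with their indices in $\{1,\dots,n\}$, and subscripts of $A$ select columns. A basis is a set $B$ of $r$ variables such that $A_B$ is nonsingular. The reduced cost of $j$ is $c_B^TA_B^{-1}A_j-c_j$, and $j$ is *improving* if this number is negative. A feasible basis without improving variables is *optimal*.

At a feasible basis $B$ that is not optimal, an *entering rule* selects a set $Q$ of nonbasic variables, at least one of which is improving. For $i\in B$, let $a_i$ be the row of $A_B^{-1}A_Q$ that belongs to $i$, and let $\bar b_i$ be the value of $x_i$. Let $g\in\mathbb R^Q$ contain the negated reduced costs. The multiple pivot linear program (MPLP) is

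$$
\text{maximize } g^Tx_Q\quad\text{subject to}\quad a_ix_Q+x_i=\bar b_i\ \ (i\in B),\qquad x_B,x_Q\ge0 .
$$

If MPLP is unbounded, then so is SLP. Otherwise, a *leaving rule* selects an optimal basis of MPLP, which replaces $B$.

An entering rule is *$k$-full* if $Q$ consists of $k$ improving variables whenever at least $k$ exist. DPSM selects the two most negative reduced costs, so its entering rule is 2-full. The rule of Yang (2020) is also 2-full.

MPLP can be viewed as a problem in the space of $x_Q$. Assign the *normal* $a_i^T$ to each $i\in B$ and the normal $-e_j$ to each $j\in Q$, where $e_j$ is a unit vector. A set $J\subseteq B\cup Q$ with $|J|=|Q|$ is the nonbasic set of an optimal basis of MPLP if and only if

- **(O1)** the normals of $J$ are linearly independent and $g$ lies in their cone;
- **(O2)** the point at which all variables of $J$ vanish is feasible.

Indeed, the coefficients that express $g$ in these normals are the reduced costs of $J$.

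Only one property of SA is needed. SA sorts the normals by angle and starts with the two neighbors of $g$ in this order. If MPLP is bounded and these two constraints intersect at a feasible point, then SA makes their variables nonbasic (Vitor and Easton 2018, Algorithms 1 and 2).

Running times count arithmetic operations and comparisons. As with SA, they exclude the work of forming MPLP and updating the basis matrix. The following theorem of Megiddo (1984) is used: if the number of variables is fixed, then a deterministic algorithm solves a linear program with $m\ge1$ inequalities, or reports it infeasible or unbounded, in $O(m)$ operations.

## 3 The level algorithm

The first lemma converts optimal solutions into optimal bases. It is a routine consequence of Megiddo's theorem, and algorithms such as that of Chazelle and Matoušek (1996) also return a defining set of constraints. A proof is included for completeness.

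**Lemma 1** *Fix $k$. Given a problem of the form MPLP with $|Q|\le k$, $m$ rows, and a nonnegative right-hand side, one can detect unboundedness or find an optimal basis in $O(m+1)$ operations.*

*Proof* Let $\kappa=|Q|$. Solve the problem in the space of $x_Q$ with Megiddo's algorithm. If it is bounded, minimize the coordinates one after another over the optimal face to obtain an optimal vertex. Let $T_0$ be the family of normals of the variables that vanish there. Then $T_0$ spans $\mathbb R^Q$ and its cone contains $g$.

Set $T=T_0$. While $|T|>\kappa$, split $T$ into $\kappa+1$ parts whose sizes differ by at most one. By Carathéodory's theorem, some part can be deleted so that $g$ stays in the cone of $T$. By Farkas' lemma, each part can be tested with one linear program in $\kappa$ variables. A round takes $O(|T|)$ operations and deletes at least $|T|/(2\kappa+2)$ normals, so all rounds take $O(m+1)$ operations.

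Reduce the remaining family to an independent one whose cone contains $g$, and extend it to $\kappa$ independent normals in one pass through $T_0$. The result satisfies (O1) and (O2). □

A degenerate MPLP may have many optimal bases, and termination depends on which one is selected. To make this selection, LA gives each $i\in B$ a *label* $(\ell_i,w_i)$, which consists of an integer level $\ell_i\ge0$ and a weight $w_i>0$. At the starting basis, the label is $(0,\bar b_i)$ if $\bar b_i>0$ and $(1,1)$ otherwise. Let $D=\max_{i\in B}\ell_i$. The labels are *valid* if

- the variables of level 0 are exactly those with $\bar b_i>0$, and $w_i=\bar b_i$ for each of them;
- each of the levels $1,\dots,D$ is used.

The starting labels are valid, and valid labels satisfy $D\le r$. For $0\le d\le D+1$, define $\mathrm{LP}_d$ as

$$
\begin{array}{lll}
\text{maximize} & g^Tx_Q\\
\text{subject to} & a_ix_Q+x_i=w_i & (\ell_i=d),\\
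& a_ix_Q+x_i=0 & (\ell_i>d),
\end{array}
$$

with all variables nonnegative. Rows of level less than $d$ are omitted. For valid labels, $\mathrm{LP}_0$ is MPLP. The problem $\mathrm{LP}_{D+1}$ has no rows, and it is unbounded because $g$ has a positive entry.

**Algorithm 1** - The level algorithm (LA)

1. Find the largest $d\in\{0,\dots,D\}$ such that $\mathrm{LP}_d$ is bounded. If there is none, report that SLP is unbounded and stop.
2. Find any optimal basis $B^*$ of $\mathrm{LP}_d$, and let $x^*$ be its basic solution.
3. Set $B'=\{i\in B:\ell_i<d\}\cup B^*$.
4. Give each $i\in B^*$ the label $(d,x_i^*)$ if $x_i^*>0$ and $(d+1,1)$ otherwise. The other variables of $B'$ keep their labels.
5. Return $B'$ and its labels.

Call $d$ the *level of the iteration*. The next lemma shows that the modified problem yields an optimal basis of the original one.

**Lemma 2** *If the labels are valid and LA performs an iteration of level $d$, then $g^Tx_Q^*>0$, the set $B'$ is an optimal basis of MPLP, and the new labels are valid.*

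*Proof* Since $\mathrm{LP}_{d+1}$ is unbounded, some $x_Q\ge0$ satisfies $g^Tx_Q>0$ and $a_ix_Q\le0$ for all $i$ with $\ell_i>d$. The weights are positive, so a small positive multiple of this vector is feasible for $\mathrm{LP}_d$. Hence $g^Tx_Q^*>0$.

If $d=0$, the other claims are immediate. Assume $d\ge1$, and let $J$ be the nonbasic set of $B^*$ in $\mathrm{LP}_d$. Then $J=(B\cup Q)\setminus B'$. The normals of $J$ are the same in both problems, so (O1) holds for MPLP. Every variable of $J$ belongs to $Q$ or has a positive level. In MPLP all of them therefore vanish at $x_Q=0$, which proves (O2).

Thus $B'$ is optimal for MPLP and has the same basic solution as $B$. The levels below $d$ are unchanged, level $d$ is used because $x_Q^*\ne0$, and no level exceeds $d+1$. The new labels are valid. □

When $d\ge1$, the objective value of SLP does not change. Progress is measured with another right-hand side.

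**Lemma 3** *Consider consecutive iterations whose levels are all at least $d$. Let $b'=\sum_{\ell_i=d}w_iA_i$, using the labels before the first of them. For a basis $B$, let $\xi(B)$ be the solution of $A\xi=b'$ that vanishes outside $B$. Throughout these iterations,*

$$
\xi_i(B)=w_i\ \text{ if }\ell_i=d,\qquad \xi_i(B)=0\ \text{ if }\ell_i>d. \tag{1}
$$

*Moreover, $c^T\xi(B)$ strictly increases in each iteration of level $d$ and is unchanged in the others.*

*Proof* Equation (1) holds initially by the definition of $b'$. Assume it holds at $B$, and write $\xi=\xi(B)$.

Suppose the next iteration has level greater than $d$. All variables of level at most $d$ remain basic with the same labels, and every new label has level greater than $d$. These variables contain the support of $\xi$. Thus $\xi(B')=\xi$, and (1) persists.

Suppose the iteration has level $d$. Define $\xi'_Q=x_Q^*$ and $\xi'_i=\xi_i-a_ix_Q^*$ for $i\in B$, with all other entries zero. Then $A\xi'=b'$. By (1), $\xi'$ agrees with $x^*$ on the variables of $\mathrm{LP}_d$. Therefore $\xi'$ vanishes outside $B'$, equals $\xi(B')$, and satisfies (1) for the new labels. Finally, $c^T\xi'-c^T\xi=g^Tx_Q^*>0$ by Lemma 2. □

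**Theorem 1** *Fix $k\ge1$. Start from a feasible basis of any SLP, use any entering rule with $|Q|\le k$, and use LA as the leaving rule. Then:*

(i) *Each call to LA returns an optimal basis of MPLP or correctly reports that SLP is unbounded.*

(ii) *No basis occurs twice. Hence the method ends with an optimal basis of SLP or detects unboundedness.*

(iii) *If $k\le2$, each call takes $O(r)$ operations. For every fixed $k$ and every $t$, the first $t$ calls take $O(rt)$ operations in total.*

(iv) *For rational data, the encoding length of every label is polynomial in that of SLP.*

*Proof* Part (i) follows from Lemma 2 and the fact that $\mathrm{LP}_0$ is MPLP.

For (ii), assume that a sequence of iterations starts and ends at the same basis. Apply Lemma 3 with $d$ equal to the least level in the sequence. The value $c^T\xi(B)$ depends only on $B$, never decreases, and increases at least once. This is a contradiction.

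For (iii), Steps 2–5 take $O(r)$ operations by Lemma 1, so only Step 1 remains. The problem $\mathrm{LP}_d$ is bounded if and only if

$$
X_d=\{x_Q\ge0:\ g^Tx_Q=1,\ a_ix_Q\le0\text{ for all }i\text{ with }\ell_i\ge d\}
$$

is empty. If $|Q|\le2$, then $X_d$ is an interval on a line, and one further row updates it in constant time. Since $D\le r$, the rows can be placed in buckets by level in $O(r)$ operations. Scanning the buckets downward from $D$ until the interval becomes empty gives $d$.

For larger $k$, test $d=D,D-1,\dots$ with Lemma 1. The largest level $D'$ after the call satisfies $D'\le d+1$, so the call makes $D-d+1\le D-D'+2$ tests. A final call that reports unboundedness satisfies the same bound with $D'=0$. Since $D\le1$ initially, the first $t$ calls make at most $2t+1$ tests.

For (iv), the levels are at most $r$, and the weights of level 0 are entries of $A_B^{-1}b$. For $d\ge1$, apply Lemma 3 starting just after the latest iteration of level less than $d$, or from the beginning if there is none. At that moment all weights of level $d$ equal 1. Consequently, every current weight of level $d$ is an entry of $A_B^{-1}b'$, where $b'$ is a sum of at most $r$ columns of $A$. □

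LA and SA both solve MPLP to optimality, so they give the same objective improvement from the same $B$ and $Q$. The essential difference is that LA carries labels from one iteration to the next. The following section shows that some information of this kind is necessary.

## 4 Multiple pivots and cycling

### 4.1 The double pivot simplex method cycles

Like the examples of Hoffman (1953) and Hall and McKinnon (2004), the next instance has a tableau that reappears with its columns shifted.

*Example 1* Consider the following linear program, with slack variables $x_6,\dots,x_9$ in the order of the constraints.

$$
\begin{array}{lrl}
\text{Maximize} & z=x_1+2x_2-6x_3-x_4-x_5\\
\text{Subject to} & x_2-4x_3-2x_4+4x_5&\le0\\
& x_1+x_2-3x_3-x_4+x_5&\le0\\
& -4x_1-2x_2+4x_3+x_4&\le0\\
& 2x_1+x_2+x_4-2x_5&\le2\\
& x_1,\dots,x_5&\ge0
\end{array}
$$

The point $(0,1,0,1,0)$ is feasible with $z=1$. The dual solution $(0,\frac32,0,\frac12)$ shows that it is optimal.

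**Table 1** One double pivot in Example 1

| Row | $x_1$ | $x_2$ | $x_3$ | $x_4$ | $x_5$ | $x_6$ | $x_7$ | $x_8$ | $x_9$ | RHS |
|---|---|---|---|---|---|---|---|---|---|---|
| $z$ | −1 | −2 | 6 | 1 | 1 | 0 | 0 | 0 | 0 | 0 |
| $x_6$ | 0 | 1 | −4 | −2 | 4 | 1 | 0 | 0 | 0 | 0 |
| $x_7$ | 1 | 1 | −3 | −1 | 1 | 0 | 1 | 0 | 0 | 0 |
| $x_8$ | −4 | −2 | 4 | 1 | 0 | 0 | 0 | 1 | 0 | 0 |
| $x_9$ | 2 | 1 | 0 | 1 | −2 | 0 | 0 | 0 | 1 | 2 |
| | | | | | | | | | | |
| $z$ | 0 | 0 | −1 | −2 | 6 | 1 | 1 | 0 | 0 | 0 |
| $x_8$ | 0 | 0 | 0 | 1 | −4 | −2 | 4 | 1 | 0 | 0 |
| $x_1$ | 1 | 0 | 1 | 1 | −3 | −1 | 1 | 0 | 0 | 0 |
| $x_2$ | 0 | 1 | −4 | −2 | 4 | 1 | 0 | 0 | 0 | 0 |
| $x_9$ | 0 | 0 | 2 | 1 | 0 | 1 | −2 | 0 | 1 | 2 |

**Theorem 2** *Starting from the slack basis of Example 1, SA with any 2-full entering rule cycles through four bases at a nonoptimal vertex. In particular, DPSM cycles.*

*Proof* In the first tableau of Table 1, only $x_1$ and $x_2$ are improving. Thus $Q=\{1,2\}$ and $g=(1,2)$. In counterclockwise order, the normals are

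$$
(0,-1),\quad(2,1),\quad(1,1),\quad(0,1),\quad(-1,0),\quad(-4,-2).
$$

The vector $g=(1,1)+(0,1)$ lies strictly between the normals of $x_7$ and $x_6$, and this equation shows that MPLP is bounded. The two constraints intersect at the origin, which is feasible. Therefore SA exchanges $x_6,x_7$ for $x_1,x_2$. No two normals have the same direction, so the outcome does not depend on the order of the rows or of the entering variables.

The result is the second tableau. It equals the first one after each $j\in\{1,\dots,8\}$ is renamed $j+2$ modulo 8. The argument therefore repeats, and the bases are

$$
\{6,7,8,9\}\to\{8,1,2,9\}\to\{2,3,4,9\}\to\{4,5,6,9\}\to\{6,7,8,9\}.
$$

All of them have $z=0<1$. □

LA escapes even if it makes the same first pivot. Its first iteration has level 1 and optimal solution $(x_1,x_2)=(0,1)$. If $x_6$ and $x_7$ leave, then $x_1$, $x_2$, and $x_8$ receive the labels $(2,1)$, $(1,1)$, and $(1,3)$. Next, $\mathrm{LP}_2$ maximizes $x_3+2x_4$ subject to $x_3+x_4\le1$, so $x_4$ replaces $x_1$. The only improving variable is then $x_6$. It replaces $x_9$ in an iteration of level 0, and the resulting basis is optimal.

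### 4.2 Leaving rules with little memory

Example 1 exploits the particular basis that SA prefers. One might hope to repair DPSM with a different preference, such as least indices or largest pivot elements. The following definition covers these proposals.

Fix $r$ and $k$. A *local leaving rule with $S$ states* specifies, for each $n$, a deterministic map with two inputs. The first is a state in $\{1,\dots,S\}$, initially 1. The second is a bounded MPLP, given by the sets $B,Q\subseteq\{1,\dots,n\}$ and the numbers $a_{ij}$, $\bar b_i$, and $g_j$ indexed by them. The map returns an optimal basis and the next state. Its running time and its workspace within an iteration are unrestricted. Rows are identified by their basic variables, so a row order inherited from earlier pivots counts as part of the state.

**Theorem 3** *There is an absolute constant $C$ with the following property. Let $k\ge2$, $S\ge1$, and $r\ge CS^{15}$. For every local leaving rule with $S$ states, there are an SLP with $r$ constraints and a finite optimal value, and a feasible starting basis, such that the rule cycles at a nonoptimal vertex under every $k$-full entering rule. Each basis visited has exactly $k$ improving variables.*

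The proof has three parts. The first constructs instances that present the same subproblem at every iteration, with a tie between two identical rows. The second shows how to index the variables so that the rule keeps breaking this tie in the wrong way. The third turns the resulting run into a cycle.

#### The instances

A *route* is a sequence $(\rho_i)_{i\ge-4}$ in $\{1,\dots,r-1\}$ such that any six consecutive terms are distinct and $\rho_i=\rho_j$ implies $\rho_{i+1}=\rho_{j+1}$. Write $f_i=e_{\rho_i}\in\mathbb R^r$ and $\theta=\frac32$. The SLP of a route has $b=e_r$ and the variables in Table 2.

**Table 2** The SLP of a route

| Variable | Column | Cost |
|---|---|---|
| $u(\rho)$ for $1\le\rho\le r$ | $e_\rho$ | $0$ |
| $v_i$ for $i\ge-1$ | $\theta^3f_{i-3}+\theta^2f_{i-2}+\theta f_{i-1}$ | $-\theta$ |
| $k-2$ copies of $u(\rho)$ for each $\rho<r$ | $e_\rho$ | $-\frac12$ |
| $s$ | $e_r-\sum_{\rho<r}e_\rho$ | $\frac14$ |
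| any number of padding variables | $0$ | $-1$ |

Here $v_i$ and $v_j$ denote the same variable exactly when $\rho_{i-3}=\rho_{j-3}$, in which case their columns agree. There are thus at most $kr$ variables apart from the padding. The last row forces $s\le1$, and setting $s=1$ and $u(\rho)=1$ for all $\rho<r$ is feasible. The optimal value is therefore $\frac14$.

Write $u_i=u(\rho_i)$. For $i\ge0$, define

$$
B_i=\big(\{u(1),\dots,u(r)\}\setminus\{u_{i-2},u_{i-1}\}\big)\cup\{v_{i-1},v_i\}.
$$

**Lemma 4** *Each $B_i$ is a feasible basis with objective value 0. Its improving variables are $u_{i-2}$, the copies of $u_{i-2}$, and $v_{i+1}$. If $Q$ consists of these $k$ variables, then:*

(i) *Up to the names of its variables, MPLP is independent of $i$ and of the route. The rows of $u_i$ and $v_i$ are identical.*

(ii) *MPLP has exactly two optimal bases. In both, $u_{i-2}$ and $v_{i+1}$ enter and $v_{i-1}$ leaves. The other leaving variable is $u_i$ or $v_i$. If it is $u_i$, then the new basis is $B_{i+1}$.*

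*Proof* In rows $\rho_{i-2}$ and $\rho_{i-1}$, the columns of $v_{i-1}$ and $v_i$ are $(\theta,0)$ and $(\theta^2,\theta)$. Hence $B_i$ is a basis. Its solution has $u(r)=1$ and all other variables zero.

Let $y=-f_{i-2}+\frac12f_{i-1}$. Then $y^TA_j=c_j$ for every $j\in B_i$, so the reduced costs are $y^TA_j-c_j$. Among the variables $u(\rho)$ and their copies, the only negative values are $-1$ for $u_{i-2}$ and $-\frac12$ for its copies. The reduced cost of $s$ is $\frac14$, and that of a padding variable is 1. For $v_j$ there are four cases.

- If $\rho_{i-2}\notin\{\rho_{j-3},\rho_{j-2},\rho_{j-1}\}$, then the reduced cost is at least $\theta$.
- If $\rho_{i-2}=\rho_{j-1}$, then it is at least $\theta-\theta=0$.
- If $\rho_{i-2}=\rho_{j-2}$, then $\rho_{i-1}=\rho_{j-1}$ and it equals $\theta-\theta^2+\theta/2=0$.
- If $\rho_{i-2}=\rho_{j-3}$, then $v_j=v_{i+1}$ and it equals $\theta-\theta^3+\theta^2/2=-\frac34$.

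This identifies the improving variables. Their columns satisfy

$$
f_{i-2}=\theta^{-1}A_{v_{i-1}}-\theta^2f_{i-4}-\theta f_{i-3},\qquad
A_{v_{i+1}}=\theta A_{v_i}+\theta f_i-\theta^4f_{i-3}.
$$

Let $X$ be the sum of $u_{i-2}$ and its copies, and let $Y=v_{i+1}$. The rows of MPLP with a nonzero normal are

$$
\begin{array}{lr}
v_{i-1}: & \theta^{-1}X\le0,\\
u_i\text{ and }v_i: & \theta Y\le0,\\
u_{i-3}: & -\theta X-\theta^4Y\le0,\\
u_{i-4}: & -\theta^2X\le0.
\end{array}
$$

The row of $u(r)$ is $0\le1$, and every other row is $0\le0$. This proves (i).

Let $J$ be the nonbasic set of an optimal basis. The reduced cost of a copy exceeds that of $u_{i-2}$ by $\frac12$, so all $k-2$ copies belong to $J$. The entries of $g$ for $u_{i-2}$ and $v_{i+1}$ are positive. By (O1), $J$ must therefore contain $v_{i-1}$ and one of $u_i,v_i$, which accounts for all $k$ of its elements.

Conversely, both sets have independent normals. The vector $g$ is their combination with coefficient $\theta$ for $v_{i-1}$ and $\frac12$ for every other element. Both sets vanish at $x_Q=0$. This proves (ii). □

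#### Choosing the indices

Fix a local leaving rule with $S$ states. Each variable of the MPLP in Lemma 4 has a *role*, which is its row and right-hand side if it is basic, and its column and cost if it belongs to $Q$. The two *tied* variables $u_i$ and $v_i$ have the same role. A *pattern* lists the $r+k$ roles in increasing order of the variables' indices. The rule's input is determined by the state, the pattern, and the index set $B\cup Q$.

The dependence on the index set can be removed with Ramsey's theorem, a technique used by Yao (1981). The theorem states that, for a given subset size, number of colors, and target size, every coloring of the subsets of a sufficiently large set is constant on the subsets of some set of the target size (Ramsey 1930).

**Lemma 5** *There are $n$ and $H\subseteq\{1,\dots,n\}$ with $|H|=kr$ such that the following holds for the MPLP of Lemma 4 whenever $B\cup Q\subseteq H$. The state and the pattern determine both the next state and whether the first or the second tied variable leaves.*

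*Proof* Color each $(r+k)$-subset of $\{1,\dots,n\}$ by the table of the rule's responses for all states and patterns. The number of possible tables does not depend on $n$. For large $n$, Ramsey's theorem gives $H$. □

Fix this $n$ and $H$. The variables other than the padding receive indices in $H$, and padding variables take all remaining indices. It remains to choose a route and an order of the variables.

Let $\mu=\lceil r/6\rceil$, and choose disjoint ordered sets $G_0,\dots,G_5\subseteq\{1,\dots,r-1\}$ of size $\mu-1$. Their subscripts are read modulo 6, and the route will have $\rho_i\in G_i$. The order of the variables begins with six blocks. Block $t$ contains the variables $u(\rho)$ with $\rho\in G_t$ in order, and the variables $v_i$ with $i\equiv t\pmod 6$ are inserted among them. The blocks are followed by the remaining $u(\rho)$, then the copies, and then $s$.

The *code* $(\sigma_i,\tau_i)$ gives the positions of $u_i$ and $v_i$ among the $\mu$ variables $\{u(\rho):\rho\in G_i\}\cup\{v_i\}$. Any pair of distinct elements of $\{1,\dots,\mu\}$ is a possible code, and it specifies

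$$
\rho_i=\begin{cases}
\text{element number }\sigma_i\text{ of }G_i&\text{if }\sigma_i<\tau_i,\\
\text{element number }\sigma_i-1\text{ of }G_i&\text{if }\sigma_i>\tau_i.
\end{cases}\tag{2}
$$

For $i<-1$ there is no $v_i$, and a code serves only to specify $\rho_i$ through (2).

The subscripts $i-4,\dots,i+1$ refer to six different blocks. By the rows listed in Lemma 4, the pattern at $B_i$ is determined by

$$
i\bmod6,\qquad\text{the codes of }i-4,\dots,i-1,\qquad\{\sigma_i,\tau_i\},\qquad\tau_{i+1}.\tag{3}
$$

The pair $\{\sigma_i,\tau_i\}$ is unordered because the tied variables have the same role.

A *configuration* consists of a residue modulo 6, a state, four codes, and a position $\tau$. It represents the situation before iteration $i$, with $\tau=\tau_i$. A *move* is a pair $(\sigma,\tau')\in\{1,\dots,\mu\}^2$, which represents $(\sigma_i,\tau_{i+1})$. The move is *legal* if $\sigma\ne\tau$ and the rule, given the state and the pattern (3), removes the tied variable at position $\sigma$.

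A legal move leads to a new configuration. The residue advances, the state is updated by the rule, the oldest code is dropped, the code $(\sigma,\tau)$ is appended, and the position becomes $\tau'$.

A *class* consists of $\mu$ configurations that differ only in their position. Since (3) is symmetric in $\sigma_i$ and $\tau_i$, every class has the following property.

- **(E)** For all $\sigma\ne\tau$ and all $\tau'$, exactly one of two moves is legal: the move $(\sigma,\tau')$ from position $\tau$, or the move $(\tau,\tau')$ from position $\sigma$.

**Lemma 6** *If $\mu\ge4S$, then there is a set of configurations, called live, that meets every class and in which every configuration has at least $\mu^2/(32S)$ legal moves to live configurations.*

*Proof* Let $h=\lfloor\mu/(4S)\rfloor\ge\mu/(8S)$. Starting with all configurations, repeatedly delete one that has fewer than $h\mu/4$ legal moves to undeleted configurations. Since $h<\mu$, it suffices to show that no class loses more than $h$ members.

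Otherwise, consider the first moment at which a class is about to lose its $(h+1)$st member. Let $Z$ contain the positions of these $h+1$ members. Deletions never create moves to undeleted configurations, so together these members have fewer than $(h+1)h\mu/4$ such moves at this moment.

By (E), they have exactly $(h+1)h\mu/2$ legal moves $(\sigma,\tau')$ with $\sigma\in Z$. Fix the starting position $\tau$ and $\sigma$. The class of the next configuration then depends only on the next state. Each class has lost at most $h$ members, so at most $Sh\le\mu/4$ values of $\tau'$ lead to deleted configurations. There are $(h+1)h$ pairs $(\tau,\sigma)$. Hence at least $(h+1)h\mu/4$ legal moves lead to undeleted configurations, which is a contradiction. □

#### Closing the cycle

Lemma 6 gives infinite sequences of legal moves. Such a sequence need not define a route, because it may return to a row and continue differently. The next lemma avoids this problem by sampling. The idea is adapted from the bound on the rainbow cycle number by Akrami et al. (2023).

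**Lemma 7** *There is an absolute constant $C$ such that the following holds if $r\ge CS^{15}$. Some configuration with residue 0 and state 1 starts an infinite sequence of legal moves whose codes $(\sigma_i,\tau_i)_{i\ge-4}$ satisfy*

$$
i\equiv j\ (\mathrm{mod}\ 6)\text{ and }|\sigma_i-\sigma_j|\le1\quad\Longrightarrow\quad(\sigma_{i+l},\tau_{i+l})=(\sigma_{j+l},\tau_{j+l})\text{ for all }l\ge1.\tag{4}
$$

*Proof* Take $C\ge24$, so that Lemma 6 applies. Fix a live configuration $K_0$ with residue 0 and state 1. It supplies the codes of $-4,\dots,-1$ and the position $\tau_0$.

A *segment* consists of six moves, to be played from residue 0, and a state. The moves alone determine the four codes and the position that result from playing them. Together with residue 0 and the segment's state, these form the *end* of the segment. An end with a code whose two entries are equal is regarded as not live.

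A segment *continues* a live configuration $K$ of residue 0 if its moves are successively legal from $K$, they lead to its end, and this end is live. Apply Lemma 6 six times, and observe that a uniformly random state is the correct one with probability $1/S$. A uniformly random segment thus continues $K$ with probability at least

$$
p=(32S)^{-6}S^{-1}.
$$

Sample $M=\lceil3p^{-1}\ln(1/p)\rceil+1$ segments independently, and consider two events.

(a) Some sampled segment continues $K_0$, and every live end of a sampled segment is continued by another sampled segment.

(b) For each residue, the entries $\sigma$ of that residue in $K_0$ and in the $M$ segments differ pairwise by at least 2.

Conditioning on each segment in turn shows that (a) fails with probability at most

$$
(M+1)(1-p)^{M-1}\le(M+1)p^3<\tfrac12 .
$$

Event (b) fails with probability at most $6\binom{M+1}{2}\cdot3/\mu$. Since $M^2=O(S^{14}\log^2(2S))=O(S^{15})$ and $\mu\ge r/6$, this is less than $\frac12$ for a sufficiently large absolute constant $C$. Some sample therefore satisfies both events.

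Assign one continuation to $K_0$ and one to each sampled segment with a live end. Following these assignments from $K_0$ gives an infinite legal sequence. Suppose $i\ne j$ satisfy the hypothesis of (4). By (b), moves $i$ and $j$ occupy the same place in the same sampled segment. These moves and all of their successors then agree, which proves (4). □

*Proof of Theorem 3* Take the codes from Lemma 7 and define $\rho_i$ by (2). Six consecutive terms lie in different sets $G_t$, so they are distinct. If $\rho_i=\rho_j$, then $i\equiv j\pmod6$ and $|\sigma_i-\sigma_j|\le1$. By (4), $\rho_{i+1}=\rho_{j+1}$ and $\tau_{i+3}=\tau_{j+3}$.

The first equality shows that $(\rho_i)$ is a route. The second shows that $\tau_i$ depends only on the variable $v_i$. Insert $v_i$ in its block so that exactly $\tau_i-1$ of the variables $u(\rho)$ in that block precede it. Variables inserted in the same gap are ordered arbitrarily. Assign increasing indices from $H$ in the resulting order, and add padding to reach $n$ variables.

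Start at $B_0$. Assume inductively that the basis is $B_i$ and that the rule is in the state of the $i$th configuration. By Lemma 4, exactly $k$ variables are improving, so a $k$-full entering rule selects all of them. Since move $i$ is legal, the leaving rule removes $u_i$ and takes the state of the next configuration. The new basis is $B_{i+1}$.

The method therefore runs forever through finitely many bases. Its objective value remains 0, while the optimal value is $\frac14$. □

**Corollary 1** *Let $k\ge2$. If a local leaving rule and a $k$-full entering rule terminate on every SLP with $r$ constraints from every feasible basis, then the leaving rule retains at least $\frac1{15}\log_2r-O(1)$ bits between iterations.* □

Ramsey's theorem makes the number of variables in Theorem 3 very large. If a rule uses indices only through their relative order and does not depend on $n$, then Lemma 5 and the padding are unnecessary, and $kr$ variables suffice. Specific rules fail on much smaller instances.

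*Example 2* Let $k=2$ and $r=7$, and take a route of period six. Without padding, the SLP has 14 variables. Index every $u(\rho)$ before every $v_i$. The direct analogue of Bland's rule selects the two improving variables of least index and resolves a tie between identical rows by least index. It removes $u_i$ at every $B_i$, so by Lemma 4 it returns to $B_0$ after six double pivots.

Several hypotheses of Theorem 3 cannot be dropped. For $k=1$, Bland's rule terminates and its leaving rule is local with one state. The same rule is available to a method that may decline to select a second improving variable. LA reads only MPLP and its labels, so some bound on the number of states is needed. Finally, choosing an optimal basis of MPLP uniformly at random terminates with probability one. From any basis, such a rule follows LA until termination with a probability that is bounded below by a positive number depending only on the instance.

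## 5 Conclusions and future research

The level algorithm reduces the time to select the leaving variables of a double pivot from $O(r\log r)$ to $O(r)$ and removes the nondegeneracy assumption from the termination guarantee. It applies to every entering rule and, with an amortized bound, to every fixed number of entering variables. The original double pivot simplex method cycles. So does every deterministic local leaving rule with too few states, as long as two improving variables are selected whenever two are available.

The main open question is how much memory is needed. Corollary 1 requires $\Omega(\log r)$ bits, whereas LA stores $r$ weights whose length depends on the data. It is unknown whether a number of bits that depends only on $r$ and $k$ suffices. A second question is whether Theorem 3 holds with polynomially many variables for arbitrary local rules.

The results here assume exact arithmetic and give no polynomial bound on the number of pivots. A computational study is needed to determine how LA behaves with numerical tolerances and whether it shortens degenerate runs in practice.
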